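# On the approximability of linear chance constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study joint chance constrained problems with $n$ first-stage variables, a bi-affine impact function and fixed recourse. Sampling yields a decision with violation probability at most $\epsilon$ that costs no more than the best decision with violation probability of order $\epsilon/n$. We show that, unless NP = RP, no polynomial-time algorithm can replace the factor $n$ by $n^{1-\delta}$ for any fixed $\delta>0$. This holds even for standard normal data and no second stage.

More generally, suppose the data are standard normal and $\epsilon=\epsilon_0n^{-a}$. Take as a benchmark the best decision whose violation probability is at most $\epsilon/n^b$ when the noise is amplified by a factor $\alpha$. For fixed $a,b\ge0$ and $\alpha\ge1$, sampling meets this benchmark for large $n$ if $\alpha^2(a+b)>a+1$, and meeting it is NP-hard if $\alpha^2(a+b)<a+1$.

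The main step is a result on systems of linear inequalities in $n$ real variables. It is NP-hard to distinguish systems that have a solution with at most $n^\delta$ non-zero entries from systems in which every solution has at least $n^{1-\delta}$.

## 1 Introduction

A linear chance constrained problem with fixed recourse has the form

$$\begin{array}{ll}\min&\mathbf c^T\mathbf x\\ \text{s.t.}&\mathbf x\in\mathcal X,\quad V(\mathbf x)=\mathbb Q\big(\mathbf H:\mathbf f(\mathbf x,\mathbf H)\notin\mathcal C\big)\le\epsilon.\end{array}\tag{1}$$

Here $\mathcal X\subset\mathbf R^n$ is a polytope given by linear inequalities, $\mathbf H\in\mathbf R^m$ has distribution $\mathbb Q$, the impact function $\mathbf f$ is bi-affine, and $\mathcal C=\{\mathbf z:\mathbf z\le\mathbf W\mathbf v\text{ for some }\mathbf v\}$. The vector $\mathbf v$ is the second-stage decision. When $\mathbf W=\mathbf 0$, (1) is a single-stage problem with a joint chance constraint.

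The feasible set of (1) need not be convex. A standard remedy is to draw IID samples $\mathbf H_1,\dots,\mathbf H_N$ and solve the linear program

$$\begin{array}{ll}\min&\mathbf c^T\mathbf x\\ \text{s.t.}&\mathbf x\in\mathcal X,\quad \mathbf W\mathbf v_i\ge\mathbf f(\mathbf x,\mathbf H_i),\quad i=1,\dots,N.\end{array}\tag{2}$$

By the argument of Calafiore and Campi [4], about $n/\epsilon$ samples make the solution feasible for (1) with good probability. However, a fixed decision is likely to survive $N$ samples only if its violation probability is of order $1/N$. Thus (2) competes only with decisions that are about $n$ times safer than required.

Nemirovski and Shapiro [16] expressed this loss on another scale. Let

$$V_\alpha(\mathbf x)=\mathbb Q\big(\mathbf H:\mathbf f(\mathbf x,\alpha\mathbf H)\notin\mathcal C\big)$$

be the violation probability when the noise is amplified by $\alpha\ge1$. They used concentration of measure to compare the output of an ellipsoid-like algorithm with decisions that withstand the amplified noise. Erdoğan and Iyengar [9] extended this approach to bi-convex and ambiguous problems, and related its performance to the robust feasibility of the instance. Scaling is still used to reduce sample sizes [7].

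Each of these guarantees assumes that some decision is considerably more robust than the one that is asked for. We ask how much of this excess robustness an efficient algorithm needs. The analysis of (2) is known to be tight [5], but this does not rule out better algorithms. For finitely supported $\mathbb Q$, problem (1) is NP-hard [14] and its cost cannot be approximated within a constant factor unless P = NP [21]. These results do not determine the necessary loss in $\epsilon$, and they do not concern normal data.

The closest earlier work deals with minimizing the number of violated inequalities, or of non-zero variables, in a linear system. Arora, Babai, Stern and Sweedyk [2] and Amaldi and Kann [1] proved that constant factors are NP-hard, and that factors $2^{\log^{1-\delta}n}$ are hard unless NP has quasi-polynomial algorithms. The number of violated inequalities can be approximated within $n+1$. Work on satisfying assignments of monotone formulas [8, 12] leads to larger, but still sub-polynomial, hardness factors. Polynomial factors were announced in 2026 for two discrete analogues, the nearest binary codeword and the closest lattice vector [18]. We know of no earlier nearly linear hardness factor for inequalities in real variables.

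We prove the following results.

(a) For each fixed $\delta>0$, it is NP-hard to distinguish polytopes in $\mathbf R^n$ that contain a point with at most $n^\delta$ non-zero coordinates from those in which every point has at least $n^{1-\delta}$ (Theorem 1). The number of inequalities is polynomial in $n$, with a degree that depends on $\delta$.

(b) For standard normal data and constant or polynomially small $\epsilon$, we find the exact trade-off between the exponent of the loss in $\epsilon$ and the amplification $\alpha$, apart from the boundary case (Theorem 2). Unless NP = RP, no polynomial-time algorithm improves on the trade-off attained by (2).

(c) The hardness persists for ambiguous problems with a sufficiently small Prohorov radius. Without amplification, it also holds for finitely supported right-hand side uncertainty. Finally, the minimum number of violated inequalities in a system with $n$ variables is NP-hard to approximate within $n^{1-\delta}$ (Corollaries 1 and 2).

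Notation is fixed in § 2. Results (a), (b) and (c) are proved in § 3, § 4 and § 5, and § 6 lists what remains open.

## 2 Notation

Real vectors are written in boldface, and $\Phi$ is the standard normal distribution function. The field with $q$ elements is $\mathbf F_q$.

In § 3, a measure $\mu$ is a non-negative function on a finite set. Its *atoms* are the points where it is positive, and $|\mu|$ is its total mass. The image of $\mu$ under a map $\varphi$ is $\varphi\mu$. We write $\|\mu-\nu\|_1=\sum_s|\mu(s)-\nu(s)|$ and $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. Taking images does not increase these distances.

## 3 Sparse solutions of linear inequalities

In this section we turn a 3-CNF formula into a polytope. Satisfying assignments will correspond to very sparse points. The difficulty is that the polytope also contains fractional points, in which partial assignments are mixed.

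We label partial assignments by hash values. A mixture with many components occupies many hash values, and so is not sparse. In a mixture with few components, a hash value almost always identifies its component, so the components can be followed through a verification of the formula. Errors grow by a constant factor at each step, and we therefore use a verification of logarithmic depth.

Several ingredients have precedents. Umans [20] used dispersers to create polynomial gaps when feasibility is described by a general Boolean circuit, and Marx [15] used hashing to create gaps for monotone circuits. Recovering a sparse vector from a hashed table is a standard technique in sketching [3, 10]. Here the recovery has to be enforced by linear inequalities in few variables.

Fix an integer $k\ge2$. Throughout this section, constants in $O(\cdot)$ depend only on $k$. Let the formula have $L\ge2$ clauses, where $L$ is a power of two (repeat clauses if necessary). Let $C\ge10k$ be a constant, depending only on $k$, that will be chosen in § 3.4. Put $d=3L^2+8k$, let $R$ be the least power of two with $R\ge CL^2d$, and set

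$$\lambda=R^k,\quad q=R^{k+1},\quad K=\lambda^k,\quad n=q^{k+6},\quad J=4k,\quad \eta=\frac{dk}{R},\quad\gamma=\frac1{10L^2}.$$

Then $n$ is polynomial in $L$, and

$$q^{k-1}\le K\le q^k,\qquad \frac{Kq}{n}\le\eta\le\frac{k}{CL^2}\le\gamma.\tag{3}$$

### 3.1 Hash functions

Let $E\in\mathbf F_q[Y]$ be irreducible of degree $d$. Such a polynomial can be found in deterministic polynomial time [19]. Identify the field $\mathcal G=\mathbf F_q[Y]/(E)$ with $\mathbf F_q^d$. For a *key* $\kappa\in\mathbf F_q$, define $g_\kappa:\mathcal G\to\mathbf F_q^k$ by

$$g_\kappa(s)=\Big((s^{\lambda^i}\bmod E)(\kappa)\Big)_{i=0}^{k-1}.$$

These maps are due to Guruswami, Umans and Vadhan [11]. Since $\lambda$ and $q$ are powers of two, they satisfy

$$g_\kappa(s+s')=g_\kappa(s)+g_\kappa(s'),$$

as observed by Cheraghchi [6]. We also apply $g_\kappa$ to words over $\mathbf F_q$ of length less than $d$, by padding them with zeros.

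The first lemma is from [11]. We include its short proof.

**Lemma 1** *If $\mathcal S\subseteq\mathcal G$ and $|\mathcal S|\le K$, then $\sum_\kappa|g_\kappa(\mathcal S)|\ge(1-\eta)q|\mathcal S|$.*

**Proof:** Let $A=(1-\eta)q=q-dk\lambda$. Suppose that $\Gamma=\{(\kappa,g_\kappa(s)):\kappa\in\mathbf F_q,\ s\in\mathcal S\}$ has fewer than $A|\mathcal S|$ points. Let $j_0,\dots,j_{k-1}$ denote the digits of $j$ in base $\lambda$. By counting coefficients, some non-zero polynomial

$$P=\sum_{j=0}^{|\mathcal S|-1}P_j(Y)\,Y_0^{j_0}\cdots Y_{k-1}^{j_{k-1}},\qquad \deg P_j<A,$$

vanishes on $\Gamma$. Since $E$ has no root in $\mathbf F_q$, we may divide by a power of $E$ and assume that $E$ does not divide every $P_j$.

For $s\in\mathcal S$, substitute $Y_i=s^{\lambda^i}\bmod E$. The result has degree less than $A+dk\lambda=q$ and vanishes on $\mathbf F_q$, so it is zero. Reducing modulo $E$ gives $\sum_jP_js^j=0$ in $\mathcal G$. Thus a non-zero polynomial over $\mathcal G$ of degree less than $|\mathcal S|$ has $|\mathcal S|$ roots, a contradiction. ■

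Given a measure $\mu$ on $\mathcal G$, list its atoms $s_1,s_2,\dots$ in order of decreasing mass. Call $s_i$ a *$\kappa$-leader* if no earlier atom has the same value under $g_\kappa$. Distinct $\kappa$-leaders have distinct hash values. The following consequence of expansion is standard; compare [3].

**Lemma 2** *If $\mu$ has at most $K$ atoms, then the mass of the atoms that are not $\kappa$-leaders is at most $\eta|\mu|$ on average over $\kappa$.*

**Proof:** Let $p_i$ be the fraction of keys for which $s_i$ is not a leader. Lemma 1, applied to $\{s_1,\dots,s_j\}$, gives $p_1+\dots+p_j\le\eta j$ for each $j$. The masses $\mu(s_i)$ are non-increasing, so summation by parts gives $\sum_ip_i\mu(s_i)\le\eta|\mu|$. ■

### 3.2 A system of marginal constraints

We first restate satisfiability as a question about sums. For each unordered pair of clauses and each variable they share, reserve one coordinate of $\mathcal G$. At most $3L^2$ coordinates are needed.

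Encode a satisfying assignment of clause $\ell$ as an element of $\mathcal G$ as follows. In each coordinate whose pair includes $\ell$, write the value, 0 or 1, of the corresponding variable. Write 0 elsewhere. Let $\mathcal A_\ell$ be the set of these encodings, so $|\mathcal A_\ell|\le7$. Since the characteristic is two, the formula is satisfiable if, and only if,

$$0\in\mathcal A_1+\dots+\mathcal A_L.$$

Place the clauses at the leaves of a complete binary tree. For an internal node $u$ with children $v,w$, let $\mathcal A_u=\mathcal A_v+\mathcal A_w$.

We next define *blocks* and *ties*. A block $B$ has a finite domain $\mathcal S_B$. A tie has two *ends* $(B,\varphi)$ and $(B',\varphi')$, where $\varphi$ and $\varphi'$ map the respective domains into a common set. The blocks are the following.

(i) Each leaf $\ell$ is a block with domain $\mathcal A_\ell$. For keys $\kappa,\kappa'$, the *output* of the leaf is the map $s\mapsto(g_\kappa(s),g_{\kappa'}(s))$ on this block.

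(ii) For each internal node $u$ and key $\kappa$, there is a block $(u,\kappa)$ with domain $(\mathbf F_q^k)^2$.

(iii) For each internal node $u$ and keys $\kappa,\kappa'$, there is a block $(u,\kappa,\kappa')$. Its domain consists of the tuples $(y,y',z,z')\in(\mathbf F_q^k)^4$. The *output* of $u$ for these keys is the map $(y,y',z,z')\mapsto(y+z,y'+z')$ on this block. At the root, the domain is restricted to tuples with output $(0,0)$.

Suppose $u$ has children $v,w$. For each block $(u,\kappa,\kappa')$ we create four ties:

- $(y,z)$ is tied to the value of the block $(u,\kappa)$;
- $(y',z')$ is tied to the value of the block $(u,\kappa')$;
- $(y,y')$ is tied to the output of $v$ for the keys $\kappa,\kappa'$;
- $(z,z')$ is tied to the output of $w$ for the keys $\kappa,\kappa'$.

There are $O(Lq^2)$ blocks and ties, and every block belongs to a tie.

An *exact solution* is a choice of $s_B\in\mathcal S_B$ for each block, such that $\varphi(s_B)=\varphi'(s_{B'})$ for every tie. A *sparse solution* is a choice of a probability measure $\pi_B$ on each $\mathcal S_B$, with at most $K/2$ atoms, such that $\mathrm{TV}(\varphi\pi_B,\varphi'\pi_{B'})\le\gamma$ for every tie.

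**Lemma 3** *If the formula is satisfiable, then there is an exact solution. If there is a sparse solution, then the formula is satisfiable.*

**Proof:** For the first claim, choose $s_\ell\in\mathcal A_\ell$ with sum zero, and let $s_u$ be the sum over the leaves below $u$. Give the block $(u,\kappa)$ the value $(g_\kappa(s_v),g_\kappa(s_w))$. Give the block $(u,\kappa,\kappa')$ the value $(g_\kappa(s_v),g_{\kappa'}(s_v),g_\kappa(s_w),g_{\kappa'}(s_w))$. Additivity of the hash functions gives all the ties, and gives output $(0,0)$ at the root.

For the second claim, fix a sparse solution. Let $\kappa,\kappa'$ be independent uniform keys, and write $g_{\kappa\kappa'}=(g_\kappa,g_{\kappa'})$. Let $\sigma_{u,\kappa\kappa'}$ be the distribution of the output of $u$. Define $e_0=0$ and $e_{t+1}=4e_t+15\gamma$.

We show by induction that every node $u$ of height $t$ has a probability measure $\mu_u$ on $\mathcal A_u$, with at most $K/2$ atoms and not depending on the keys, such that

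$$\mathbb E_{\kappa,\kappa'}\,\mathrm{TV}\big(\sigma_{u,\kappa\kappa'},\,g_{\kappa\kappa'}\mu_u\big)\le e_t.\tag{4}$$

For a leaf, take the measure of its block.

Now let $u$ have children $v,w$ of height $t$. Let $\psi^v_\kappa(y)$ be the $\kappa$-leader of $\mu_v$ with hash value $y$, or an arbitrary atom of $\mu_v$ if there is no such leader. Define $\psi^w_\kappa$ in the same way. Draw the keys, and then draw $(y,y',z,z')$ from $\pi_{(u,\kappa,\kappa')}$. Call $(y,y')$ *good* if

$$\psi^v_\kappa(y)=\psi^v_{\kappa'}(y')\quad\text{and}\quad(y,y')=g_{\kappa\kappa'}\big(\psi^v_\kappa(y)\big).$$

If $(y,y')$ had distribution $g_{\kappa\kappa'}\mu_v$, then by Lemma 2 it would fail to be good with probability at most $2\eta$. By the third tie and (4) for $v$, the actual probability is at most $2\eta+\gamma+e_t$. The same holds for $(z,z')$ and $w$. Hence both pairs are good except with probability at most $\zeta=2e_t+6\gamma$.

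Let $\mu^\kappa$ be the image of $\pi_{(u,\kappa)}$ under the map $(y,z)\mapsto\psi^v_\kappa(y)+\psi^w_\kappa(z)$. This is a probability measure on $\mathcal A_u$ with at most $K/2$ atoms. In the experiment above, put

$$s=\psi^v_\kappa(y)+\psi^w_\kappa(z),\qquad s'=\psi^v_{\kappa'}(y')+\psi^w_{\kappa'}(z').$$

Given the keys, the first two ties show that the distributions of $s$ and $s'$ are within $\gamma$ of $\mu^\kappa$ and $\mu^{\kappa'}$, respectively. When both pairs are good, $s=s'$, and by additivity the output of $u$ equals $g_{\kappa\kappa'}(s)$. Therefore

$$\mathbb E\,\mathrm{TV}(\mu^\kappa,\mu^{\kappa'})\le\zeta+2\gamma,\qquad \mathbb E\,\mathrm{TV}(\sigma_{u,\kappa\kappa'},g_{\kappa\kappa'}\mu^\kappa)\le\zeta+\gamma.$$

Choose a key $\kappa_0$ with $\mathbb E_\kappa\mathrm{TV}(\mu^\kappa,\mu^{\kappa_0})\le\zeta+2\gamma$, and set $\mu_u=\mu^{\kappa_0}$. The triangle inequality gives (4) for $u$ with the bound $2\zeta+3\gamma=e_{t+1}$.

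The recursion has the solution $e_t=5\gamma(4^t-1)$. At the root, this is less than $5\gamma L^2=1/2$. The output of the root is always $(0,0)$. So if $s$ is drawn from $\mu_{\rm root}$ independently of $\kappa$, then $g_\kappa(s)=0$ with probability at least $1/2$.

For $s\ne0$, Lemma 1 applied to $\{0,s\}$ shows that $g_\kappa(s)=0$ for at most a fraction $2\eta<1/2$ of the keys. Hence $0\in\mathcal A_{\rm root}$. ■

### 3.3 Linear inequalities with few variables

Using one variable for each probability $\pi_B(s)$ would take more than $K^4$ variables, and we can afford only slightly more than $K$. We therefore store the measures in hashed form.

A *table* is an array of variables $T[\kappa,y]$, with $\kappa\in\mathbf F_q$ and $y\in\mathbf F_q^k$, constrained by

$$\sum_yT[\kappa,y]=1\quad\text{for every }\kappa.$$

All variables in this section are also constrained to lie in $[0,1]$.

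Regard each domain $\mathcal S_B$, and the common range of the two maps in each tie, as a subset of $\mathbf F_q^J$. We introduce a table $T^B$ for each block $B$ and a table $T^\omega$ for each tie $\omega$.

For each end $(B,\varphi)$ of each tie $\omega$, we also introduce a separate *chain* of variables. Its purpose is to spell out, one symbol at a time, the concatenated word $\varphi(s_B)s_B$ of length $2J$. For $j=0,\dots,2J-1$, the chain has a table $T_j$ and variables

$$U_j[\kappa,y,c],\qquad Z_j[\kappa,y,c,i,c']\qquad(c,c'\in\mathbf F_q,\ 1\le i\le j).$$

These satisfy

$$\sum_cU_j[\kappa,y,c]=T_j[\kappa,y],\qquad\sum_{c'}Z_j[\kappa,y,c,i,c']=U_j[\kappa,y,c].\tag{5}$$

Their intended meaning is as follows.

- $T_j[\kappa,y]$ indicates that the first $j$ symbols have hash value $y$ under $g_\kappa$.
- $U_j[\kappa,y,c]$ indicates that, in addition, symbol $j+1$ is $c$.
- $Z_j[\kappa,y,c,i,c']$ indicates that, in addition to both of these, symbol $i$ is $c'$.

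For each key $\kappa$ and each word of length at most $2J$, we define an affine function $D_\kappa$ of the variables of the chain. For the empty word, $D_\kappa=1$. For a word $t$ of length $j<2J$ and a symbol $c$, let

$$D_\kappa(tc)=U_j[\kappa,g_\kappa(t),c]-\sum_{i=1}^j\sum_{c'\ne t_i}Z_j[\kappa,g_\kappa(t),c,i,c'].\tag{6}$$

These functions are not new variables. For all keys $\kappa,\kappa'$, we impose the inequalities

$$T_j[\kappa',g_{\kappa'}(t)]\ge D_\kappa(t)\qquad(t\in\mathbf F_q^j,\ 0\le j<2J),\tag{7}$$

$$\sum_cZ_j[\kappa',g_{\kappa'}(t),c,i,t_i]\ge D_\kappa(t)\qquad(t\in\mathbf F_q^j,\ 1\le i\le j<2J),\tag{8}$$

$$T^\omega[\kappa',g_{\kappa'}(t)]\ge D_\kappa(t)\qquad(t\in\mathbf F_q^J),\tag{9}$$

$$T^B[\kappa',g_{\kappa'}(s)]\ge D_\kappa(\varphi(s)s)\qquad(s\in\mathcal S_B),\tag{10}$$

$$D_\kappa(t)\le0\qquad\big(t\in\mathbf F_q^{2J}\setminus\{\varphi(s)s:s\in\mathcal S_B\}\big).\tag{11}$$

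Let $\mathcal P$ be the polytope defined by all these constraints. Each chain has $O(q^{k+3})$ variables, so there are $O(Lq^{k+5})$ variables in total. The number of constraints is $q^{O(1)}$, and all coefficients lie in $\{-1,0,1\}$.

**Lemma 4** *If there is an exact solution, then $\mathcal P$ contains a 0–1 point with $O(Lq^3)$ non-zero coordinates.*

**Proof:** Give each chain its intended values for the word $\varphi(s_B)s_B$. Let $T^B[\kappa,\cdot]$ be the indicator of $g_\kappa(s_B)$. Let $T^\omega[\kappa,\cdot]$ be the indicator of $g_\kappa(\varphi(s_B))$, which is the same for both ends of $\omega$. The table constraints and (5) then hold.

By (6), $D_\kappa$ equals 1 on each prefix of the intended word. On any other word $tc$, either the $U_j$ term is zero, or $t$ differs from the intended prefix in some position and one of the subtracted terms equals 1. In both cases $D_\kappa(tc)\le0$.

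So (11) holds, and (7)–(10) need checking only on the intended prefixes, where both sides equal 1. Each table and each chain has $O(q)$ non-zero variables. ■

For the rest of this subsection, fix a point of $\mathcal P$ with *fewer than $K$ coordinates of size at least $1/n$*. Let $\nu$ be a measure on words of a fixed length. We say that one of our tables $T$ *dominates* $\nu$ if

$$T[\kappa,g_\kappa(t)]\ge\nu(t)\ge1/n\quad\text{for every atom }t\text{ and every key }\kappa.$$

**Lemma 5** *If $T$ dominates $\nu$, then $\nu$ has fewer than $K/2$ atoms and $|\nu|\le1+2\eta$. If $T$ dominates two measures $\nu,\nu'$ on words of the same length, then*

$$\|\nu-\nu'\|_1\le2+4\eta-|\nu|-|\nu'|.$$

**Proof:** By Lemma 1, any $K/2$ atoms would force at least $(1-\eta)qK/2\ge K$ entries of $T$ to be at least $1/n$. This is excluded.

By Lemma 2, there is a key whose leaders have mass at least $(1-\eta)|\nu|$. These leaders occupy distinct entries of one row of $T$. Hence $(1-\eta)|\nu|\le1$, and so $|\nu|\le1+2\eta$.

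For the last claim, note that $T$ also dominates $\max(\nu,\nu')$, and that $\|\nu-\nu'\|_1=2|\max(\nu,\nu')|-|\nu|-|\nu'|$. ■

**Lemma 6** *There are probability measures $\pi_B$ on the domains $\mathcal S_B$, each with at most $K/2$ atoms, such that $\mathrm{TV}(\varphi\pi_B,\varphi'\pi_{B'})=O(\eta)$ for every tie. The implied constant does not depend on $C$.*

**Proof:** We may assume that $\eta$ is smaller than any given constant depending on $k$, since otherwise the claim is trivial.

Consider one chain. We will choose keys $\kappa_0,\dots,\kappa_{2J}$ in turn, and define measures $\nu_j$ on $\mathbf F_q^j$ by

$$\nu_j(t)=\begin{cases}D_{\kappa_j}(t)&\text{if }D_{\kappa_j}(t)\ge1/n,\\0&\text{otherwise.}\end{cases}$$

Let $\Delta_0=0$ and $\Delta_{j+1}=(j+1)\Delta_j+(2j+3)\eta$. Then $\Delta_j=O(\eta)$ for $j\le2J$. We will maintain the bound $|\nu_j|\ge1-\Delta_j$. It holds for $j=0$ with any $\kappa_0$.

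Suppose $\nu_j$ has been defined, with $j<2J$. By (7), $T_j$ dominates $\nu_j$. By Lemmas 5 and 2, there is a key $\kappa$ for which the non-leaders of $\nu_j$ have mass at most $\eta|\nu_j|\le2\eta$. Take $\kappa_{j+1}=\kappa$.

For each leader $t$, let

$$\xi_t=T_j[\kappa,g_\kappa(t)]-\nu_j(t)\ge0.$$

The leaders occupy distinct entries of a row that sums to one, so $\sum_t\xi_t\le\Delta_j+2\eta$. Write $y=g_\kappa(t)$. By (5), (6) and (8),

$$\sum_cD_\kappa(tc)=T_j[\kappa,y]-\sum_{i=1}^j\Big(T_j[\kappa,y]-\sum_cZ_j[\kappa,y,c,i,t_i]\Big)\ge\nu_j(t)-j\xi_t.$$

Let $\bar\nu_{j+1}(t)=\sum_c\nu_{j+1}(tc)$. Since $\nu_{j+1}(tc)\ge D_\kappa(tc)-1/n$, each leader satisfies $\bar\nu_{j+1}(t)\ge\nu_j(t)-j\xi_t-q/n$. There are fewer than $K$ leaders. Adding the mass of the non-leaders and using (3), we get

$$\sum_t\big(\nu_j(t)-\bar\nu_{j+1}(t)\big)_+\le2\eta+j(\Delta_j+2\eta)+\frac{Kq}n\le\Delta_{j+1}-\Delta_j.\tag{12}$$

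In particular $|\nu_{j+1}|\ge1-\Delta_{j+1}$, which completes the construction.

Suppose the chain belongs to the end $(B,\varphi)$ of the tie $\omega$. By (11), every atom of $\nu_{2J}$ has the form $\varphi(s)s$ with $s\in\mathcal S_B$. Define $\hat\nu(s)=\nu_{2J}(\varphi(s)s)$. By (10), $T^B$ dominates $\hat\nu$, and by (9), $T^\omega$ dominates $\nu_J$.

Lemma 5 now shows that $1-O(\eta)\le|\nu_j|\le1+2\eta$ for all $j\le2J$. Together with (12), this gives $\|\nu_j-\bar\nu_{j+1}\|_1=O(\eta)$. The marginal of $\nu_{2J}$ on the first $J$ symbols is $\varphi\hat\nu$. Summing over $j=J,\dots,2J-1$, we obtain

$$\|\nu_J-\varphi\hat\nu\|_1=O(\eta).\tag{13}$$

It remains to compare different chains. The measures $\hat\nu$ of all chains at a block $B$ are dominated by the same table $T^B$. By Lemma 5, any two of them are within $O(\eta)$ of each other. Let $\pi_B$ be one of them, normalized to have mass one. It has fewer than $K/2$ atoms and is within $O(\eta)$ of each of them.

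Similarly, the measures $\nu_J$ at the two ends of a tie $\omega$ are both dominated by $T^\omega$, so they are within $O(\eta)$ of each other. The lemma follows from (13) and the triangle inequality. ■

### 3.4 The hardness result

**Theorem 1** *Fix $\delta\in(0,1/2)$. There is a deterministic polynomial-time map from 3-CNF formulas to polytopes $\mathcal P\subseteq[0,1]^n$, given by explicit inequalities with coefficients in $\{-1,0,1\}$, with the following properties.*

*(i) If the formula is satisfiable, then $\mathcal P$ contains a 0–1 point with at most $n^\delta$ non-zero coordinates.*

*(ii) If it is not, then every point of $\mathcal P$ has at least $n^{1-\delta}$ coordinates of size at least $1/n$.*

*The dimension $n$ can be made larger than any prescribed constant.*

**Proof:** Choose $k$ with $7/(k+6)\le\delta$. Recall that $q\ge CL$ and $\eta\le k/(CL^2)$. Hence, for all sufficiently large $C$, the following hold for every formula:

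- the construction has at most $q^{k+6}=n$ variables;
- the point in Lemma 4 has at most $q^4$ non-zero coordinates;
- the bound in Lemma 6 is at most $\gamma$.

Add variables fixed at zero until there are exactly $n$. All constraints can be listed in time $q^{O(1)}$, which is polynomial in $L$.

Part (i) follows from Lemmas 3 and 4, since $q^4\le n^\delta$.

For part (ii), suppose that some point has fewer than $K$ coordinates of size at least $1/n$. Lemma 6 then gives a sparse solution, and Lemma 3 shows that the formula is satisfiable. Since $K\ge q^{k-1}\ge n^{1-\delta}$, part (ii) follows. Increasing $C$ gives the last statement. ■

## 4 Approximating chance constrained problems

The following definition combines the two measures of loss from § 1.

**Definition 1** *Let $\rho,\alpha\ge1$. An algorithm is a $(\rho,\alpha)$-approximation for (1) if, whenever the set*

$$\mathcal X(\rho,\alpha)=\{\mathbf x\in\mathcal X:V_\alpha(\mathbf x)\le\epsilon/\rho\}$$

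*is non-empty, it returns with probability at least $3/4$ a point $\widehat{\mathbf x}\in\mathcal X$ such that*

$$V(\widehat{\mathbf x})\le\epsilon\qquad\text{and}\qquad\mathbf c^T\widehat{\mathbf x}\le\min_{\mathbf x\in\mathcal X(\rho,\alpha)}\mathbf c^T\mathbf x.$$

The minimum is attained, because $\mathcal C$ is closed and so $V_\alpha$ is lower semicontinuous by Fatou's lemma.

We first record the guarantee for (2). The argument is that of Calafiore and Campi [4]. It is stated in [9] that the growing number of second-stage variables prevents its use. That difficulty disappears when these variables are projected out.

**Lemma 7** *For any distribution $\mathbb Q$, solving (2) with $N=\lceil8(n+1)/\epsilon\rceil$ and lexicographic tie-breaking in $\mathbf x$ is a $(144n,1)$-approximation.*

**Proof:** Draw $N+1$ samples, and let $\mathcal K_i=\{\mathbf x\in\mathcal X:\mathbf f(\mathbf x,\mathbf H_i)\in\mathcal C\}$. These are compact convex subsets of $\mathbf R^n$.

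We claim that at most $n+1$ of them determine the outcome of the sampled problem. If they have no common point, then by Helly's theorem some $n+1$ of them have none. Otherwise, apply Helly's theorem after adding the convex set of points that strictly precede the optimum in the lexicographic order on $(\mathbf c^T\mathbf x,x_1,\dots,x_n)$.

Deleting any other sample leaves the outcome unchanged. So there are at most $n+1$ indices $i$ for which the problem without sample $i$ has a solution that lies outside $\mathcal K_i$. By symmetry, the solution $\widehat{\mathbf x}$ from $N$ samples satisfies

$$\mathbb E\,V(\widehat{\mathbf x})\le\frac{n+1}{N+1}\le\frac\epsilon8,$$

where $V(\widehat{\mathbf x})$ is read as zero if (2) is infeasible. Thus $V(\widehat{\mathbf x})>\epsilon$ with probability at most $1/8$.

Finally, $N\le18n/\epsilon$. Hence a fixed minimizer over $\mathcal X(144n,1)$ is feasible for (2) with probability at least $7/8$. ■

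For $\mathbb Q=\mathcal N(\mathbf 0,\mathbf I)$ we use two known facts. The first is the tail estimate $1-\Phi(\tau)=\exp(-(1+o(1))\tau^2/2)$ as $\tau\to\infty$. The second is the concentration property [13, 16]: if $\mathcal B$ is closed and convex, $\mathbb Q(\mathcal B)\ge\theta>1/2$ and $\alpha\ge1$, then

$$\mathbb Q(\mathbf H\notin\alpha\mathcal B)\le\exp\big(-\tfrac12\alpha^2\Phi^{-1}(\theta)^2\big).\tag{14}$$

**Theorem 2** *Fix rational constants $\epsilon_0\in(0,1)$, $a,b\ge0$ and $\alpha\ge1$. Consider problem (1) with rational data, $\mathbb Q=\mathcal N(\mathbf 0,\mathbf I)$ and $\epsilon=\epsilon_0n^{-a}$. Let $\rho=n^b$.*

*(i) If $\alpha^2(a+b)>a+1$, then sampling gives a polynomial-time $(\rho,\alpha)$-approximation for all sufficiently large $n$.*

*(ii) If $\alpha^2(a+b)<a+1$, then it is NP-hard to distinguish instances with $\mathcal X(\rho,\alpha)\ne\emptyset$ from instances in which (1) is infeasible. Moreover, there is no randomized polynomial-time $(\rho,\alpha)$-approximation unless NP = RP. Both statements hold even when $\mathbf W=\mathbf 0$ and $\mathbf c=\mathbf 0$.*

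**Proof:** (i) The hypothesis implies $a+b>0$, so $\epsilon/\rho\to0$. For $\mathbf x\in\mathcal X(\rho,\alpha)$, apply (14) with $\mathcal B=\{\mathbf h:\mathbf f(\mathbf x,\alpha\mathbf h)\in\mathcal C\}$ and $\theta=1-\epsilon/\rho$. For large $n$, this gives

$$V(\mathbf x)\le n^{-\alpha^2(a+b)+o(1)}\le\frac{\epsilon}{1000n}.$$

To work with rational samples, draw the coordinates independently from a discrete distribution whose distribution function is uniformly within $\xi=\epsilon/(2000nm)$ of $\Phi$. Such samples can be generated in polynomial time. The sections of a convex set along coordinate lines are intervals. So, replacing one coordinate at a time, the probability of any closed convex set changes by at most $2m\xi=\epsilon/(1000n)$.

Apply Lemma 7 to the discrete distribution at level $\epsilon/2$. Under that distribution, each point of $\mathcal X(\rho,\alpha)$ has violation probability at most $\epsilon/(500n)\le(\epsilon/2)/(144n)$. Hence, with probability at least $3/4$, the output has the required cost and satisfies $V(\widehat{\mathbf x})\le\epsilon/2+\epsilon/(1000n)\le\epsilon$. It is computed by solving $n+1$ linear programs of polynomial size.

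(ii) Choose rational constants $\delta\in(0,1/2)$ and $t$ such that

$$\alpha^2(a+b+\delta)<t<a+1-\delta.\tag{15}$$

Given a formula, let $\mathcal X$ be the polytope $\mathcal P$ of Theorem 1, with $n$ sufficiently large. Let $\tau$ be an integer within 1 of $\sqrt{2t\ln n}$. Take $m=n$, $\mathbf W=\mathbf 0$, $\mathbf c=\mathbf 0$ and

$$f_i(\mathbf x,\mathbf h)=x_i(h_i-\tau),\qquad i=1,\dots,n.\tag{16}$$

If $\mathbf x\in\mathcal X$ has $s$ non-zero coordinates, then

$$V_\alpha(\mathbf x)=1-\Phi(\tau/\alpha)^s,\qquad V(\mathbf x)=1-\Phi(\tau)^s.$$

When $s\le n^\delta$, the left inequality in (15) gives

$$V_\alpha(\mathbf x)\le n^{\delta-t/\alpha^2+o(1)}=o(\epsilon/\rho).\tag{17}$$

When $s\ge n^{1-\delta}$, the right inequality in (15) gives

$$V(\mathbf x)\ge1-\exp\big(-n^{1-\delta-t+o(1)}\big)>\epsilon\tag{18}$$

for large $n$, because $1-\delta-t>-a$ and $\epsilon_0<1$.

By Theorem 1, a satisfiable formula therefore gives $\mathcal X(\rho,\alpha)\ne\emptyset$, and an unsatisfiable formula makes (1) infeasible.

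Finally, suppose a polynomial-time $(\rho,\alpha)$-approximation exists. Run it on this instance, and accept if it returns a point of $\mathcal P$ with fewer than $n^{1-\delta}$ non-zero coordinates. By (17) and (18), a satisfiable formula is accepted with probability at least $3/4$. By Theorem 1, an unsatisfiable formula is never accepted. Hence NP = RP. ■

### 4.1 Discussion of the threshold

Assume that NP ≠ RP. Three special cases of Theorem 2 are worth stating.

(a) Without amplification ($\alpha=1$), a loss of $O(n)$ in the violation probability is achievable and a loss of $n^{1-\delta}$ is not.

(b) Without a loss in the violation probability ($b=0$), and with $a>0$, the threshold for the amplification is exactly $\sqrt{1+1/a}$.

(c) For a fixed reliability level ($a=b=0$), no constant amplification is sufficient.

These limits apply to every polynomial-time method, including safe convex approximations such as those in [17].

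The success bound in [9] requires $MNe^{-\psi}<1$, where $M\ge2n^2$ counts iterations, $N$ is of order at least $1/\epsilon$, and $e^{-\psi}$ is the right-hand side of (14) with $\theta=1-\epsilon$. This corresponds to an amplification of $\sqrt{1+2/a}$. Lemma 7 removes one of the two factors of $n$, and Theorem 2 shows that the exponent of the other cannot be lowered.

The hardness does not depend on telling tiny coordinates from zero. Replace (16) by

$$f_i(\mathbf x,\mathbf h)=x_i(h_i-\tau)-n^{-2}.$$

A coordinate $x_i\ge1/n$ violates its constraint whenever $h_i>\tau+1/n$. So (18) still holds for unsatisfiable formulas. For a satisfiable formula, let $\mathbf x^*$ be the 0–1 point of Theorem 1. Suppose that $\alpha h_i\le\tau$ on the support of $\mathbf x^*$ and that $|\alpha h_i-\tau|\le n^2$ elsewhere. Then every point within distance $n^{-4}$ of $\mathbf x^*$ satisfies all the amplified random constraints. This event has probability $1-o(\epsilon/\rho)$. Thus an inverse polynomial margin in the random constraints does not make the problem easier.

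## 5 Ambiguous and finitely supported problems

In the ambiguous model of [9], the chance constraint must hold for every distribution within Prohorov distance $\beta$ of a central measure $\mathbb Q_0$. Each such distribution satisfies

$$\mathbb Q(\mathcal B)\le\mathbb Q_0(\mathcal B^{\beta'})+\beta'\tag{19}$$

for all Borel sets $\mathcal B$ and all $\beta'>\beta$. Here $\mathcal B^{\beta'}$ is the Euclidean $\beta'$-neighborhood of $\mathcal B$.

**Corollary 1** *Take the parameters of Theorem 2(ii), let $\mathbb Q_0=\mathcal N(\mathbf 0,\mathbf I)$, and let $0\le\beta\le\epsilon/(2\rho)$. It is NP-hard to distinguish the following two cases, even when $\mathbf W=\mathbf 0$.*

*(i) Some $\mathbf x\in\mathcal X$ has $V_\alpha(\mathbf x)\le\epsilon/\rho$ under every distribution in the Prohorov ball.*

*(ii) Every $\mathbf x\in\mathcal X$ has $V(\mathbf x)>\epsilon$ under $\mathbb Q_0$.*

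**Proof:** Use the instances (16). Unsatisfiable formulas give case (ii), by (18). For a satisfiable formula, apply (19) to the violation set of the sparse point, and let $\beta'$ decrease to $\beta<1$. The amplified violation probability is then at most

$$\beta+n^\delta\big(1-\Phi(\tau/\alpha-1)\big)=\beta+n^{\delta-t/\alpha^2+o(1)}\le\epsilon/\rho$$

for large $n$. ■

When $\mathbf W=\mathbf 0$, the dual polytope considered in [9] is the standard simplex. So the hardness remains under the assumption made there that its extreme points are known.

Theorem 1 also applies to problems specified by a list of scenarios.

**Corollary 2** *Fix $\delta\in(0,1/2)$.*

*(i) Let $\mathbf W=\mathbf 0$, let $\mathbf f(\mathbf x,\mathbf h)=\mathbf x-\mathbf h$, and let $\mathbb Q$ be uniform on $n$ given points. It is NP-hard to distinguish instances in which some $\mathbf x\in\mathcal X$ has $V(\mathbf x)\le n^{\delta-1}$ from instances in which every $\mathbf x\in\mathcal X$ has $V(\mathbf x)\ge n^{-\delta}$.*

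*(ii) Given a list of linear inequalities in $n$ real variables, it is NP-hard to approximate the minimum number of violated inequalities within a factor $n^{1-\delta}$.*

**Proof:** (i) Take $\mathcal X=\mathcal P$. Let the $i$th scenario have a zero in coordinate $i$ and ones elsewhere. Then $nV(\mathbf x)$ is the number of non-zero coordinates of $\mathbf x$, and Theorem 1 applies.

(ii) Apply Theorem 1 with $\delta/3$ in place of $\delta$. List each inequality of $\mathcal P$ a total of $n$ times, and add the inequalities $x_i\le0$, $i=1,\dots,n$. If the formula is satisfiable, the minimum is at most $n^{\delta/3}$. If it is not, a point outside $\mathcal P$ violates at least $n$ inequalities, and a point of $\mathcal P$ violates at least $n^{1-\delta/3}$. The ratio between the two cases exceeds $n^{1-\delta}$. ■

## 6 Conclusion

Sampling competes only with decisions that are about $n$ times safer than required. We have shown that, unless NP = RP, every polynomial-time algorithm for linear chance constrained problems loses nearly this factor in the worst case, even with independent normal data. When the loss is traded against amplification of the noise, and $\epsilon$ is constant or polynomially small, the dividing curve is $\alpha^2(a+b)=a+1$. The curve is the same for single-stage problems and for two-stage problems with fixed recourse.

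Several cases are not covered. We have not classified the points on the curve itself, or the factors $n^{1-o(1)}$. The hard normal instances have random coefficients, so the result does not apply to normal right-hand side uncertainty, where the feasible set is convex. For exponentially small $\epsilon$, problem (2) no longer has polynomial size, and the threshold may differ. Finally, the proof of Theorem 1 relies on inequalities, and it does not settle the approximability of sparse solutions of linear equations in unrestricted real variables.

## References

[1] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoret. Comput. Sci.*, 209:237–260, 1998.

[2] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.*, 54:317–331, 1997.

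[3] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Proc. 46th Allerton Conf.*, 2008.

[4] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 102:25–46, 2005.

[5] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 19:1211–1230, 2008.

[6] M. Cheraghchi. *Applications of Derandomization Theory in Coding.* PhD thesis, EPFL, 2010.

[7] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam. Decision scaling for rare chance-constrained programs. arXiv:2603.17344, 2026.

[8] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Inform. Process. Lett.*, 89:247–254, 2004.

[9] E. Erdoğan and G. Iyengar. On two-stage convex chance constrained problems. CORC Technical Report TR-2005-06, Columbia University, 2005.

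[10] M. T. Goodrich and M. Mitzenmacher. Invertible Bloom lookup tables. In *Proc. 49th Allerton Conf.*, 2011.

[11] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56(4), 2009.

[12] S. Hirahara. NP-hardness of learning programs and partial MCSP. In *Proc. 63rd FOCS*, 2022.

[13] H. J. Landau and L. A. Shepp. On the supremum of a Gaussian process. *Sankhyā Ser. A*, 32:369–378, 1970.

[14] J. Luedtke, S. Ahmed, and G. L. Nemhauser. An integer programming approach for linear programs with probabilistic constraints. *Math. Program.*, 122:247–272, 2010.

[15] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. System Sci.*, 79:144–151, 2013.

[16] A. Nemirovski and A. Shapiro. Scenario approximations of chance constraints. In *Probabilistic and Randomized Methods for Design under Uncertainty*. Springer, 2006.

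[17] A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.*, 17:969–996, 2006.

[18] OpenAI. Ten advances in mathematics and theoretical computer science. Manuscript, 2026. (Cited from memory; not used in any proof.)

[19] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 54:435–447, 1990.

[20] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proc. 40th FOCS*, 1999.

[21] W. Xie and S. Ahmed. Bicriteria approximation of chance-constrained covering problems. *Oper. Res.*, 68:516–533, 2020.
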